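\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Agree}{Agree}

\title{Decentralized projected clipped multilevel method:\\
optimal sample size and high confidence\\ on compact submanifolds and general compact sets}
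\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ networked nodes that minimize an average of smooth nonconvex costs over a compact set, using stochastic gradients that have bounded variance and are mean-square Lipschitz. On a submanifold, Deng and Hu proved that $\Ocal(\epsilon^{-3/2})$ samples and oracle calls per node bring the expected squared gradient norm below $\epsilon$. We strengthen their theorem in three ways, with no further moment or smoothness condition on the noise. First, if samples may be stored, then $\Ocal(n^{-1}\epsilon^{-1})$ samples and $\Ocal(n^{-1}\epsilon^{-3/2})$ oracle calls per node suffice. This sample size is optimal in $n$ and $\epsilon$ on every compact submanifold of positive dimension. Second, with or without storage, the confidence level enters the oracle budget additively. A fixed budget of $\Ocal(\epsilon^{-3/2})$ calls gives failure probability $\exp(-\widetilde\Omega(\epsilon^{-1/2}))$, and this exponent is optimal up to logarithms. Third, the upper bounds hold on arbitrary compact sets, without proximal smoothness. The nodes reach exact consensus and, for the guarantee in expectation, communicate in only $\widetilde\Ocal(\epsilon^{-1})$ rounds.
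\end{abstract}

\section{Introduction}

When data are collected at many sites and cannot be pooled, a common model has to be fitted through exchanges between neighbors. We study the problem
\begin{equation}\label{prob}
\begin{aligned}
\min\quad &\frac1n\sum_{i=1}^n f_i(x_i),\\
\text{s.t.}\quad &x_1=\cdots=x_n,\qquad x_i\in\Mcal,\quad i=1,\dots,n,
\end{aligned}
\end{equation}
where $f_i$ is the smooth, possibly nonconvex cost of node $i$ and $\Mcal\subset\R^{d\times r}$ is nonempty and compact. The main case is a submanifold, such as the Stiefel manifold in principal component analysis. Bounded sets of low-rank or sparse matrices are also covered, although they are not proximally smooth.

Node $i$ learns about $f_i$ from random samples, through a stochastic first-order oracle (SFO). We keep track of the number of samples, the number of SFO calls, and the probability of failure. Throughout, $\epsilon$ bounds the \emph{squared} gradient norm, and all cited rates are converted to this convention.

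\subsection{Related works}

Decentralized stochastic gradient descent on the Stiefel manifold needs $\Ocal(\epsilon^{-2})$ SFO calls \cite{CGHS}. Projection methods for general compact submanifolds were introduced in \cite{DH1}. The closest work to ours is that of Deng and Hu \cite{DH2}. Their recursive momentum method, DPRSRM, draws one new sample per node and iteration, and satisfies
\begin{equation}\label{eq:DH}
\min_{0\le k\le K}\E\|\grad f(\bar x_k)\|^2=\Ocal(K^{-2/3}),
\end{equation}
where $f=\frac1n\sum_if_i$ and $\bar x_k$ is the projected mean of the local iterates. Later work includes momentum tracking \cite{RMT} and a parameter-free landing method \cite{PLADOS}. These analyses rely on proximal smoothness or on the structure of the Stiefel manifold.

Without constraints, the bound $\Ocal(n^{-1}\epsilon^{-3/2})$ per node is known in expectation \cite{XKK}. On a single machine, Xu, Jin and Yang \cite{XJY} obtain $\Ocal(\epsilon^{-3/2})$ in expectation for general nonconvex regularizers, and our descent inequality is of the kind they use. The exponent $3/2$ cannot be lowered in dimension-free Euclidean SFO bounds \cite{ACDFSW}. Fixed dimension can behave differently, as is known for exact oracles \cite{OPW}.

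High-probability bounds under weak moment conditions are usually obtained by clipping \cite{CM,LZZ}. There, a power of $\log(1/\delta)$ multiplies the leading term, where $\delta$ is the failure probability. The same holds for independent restarts followed by validation \cite{GL}. Stopping at the first validated restart makes the \emph{expected} cost additive in $\log(1/\delta)$, but not the budget that must be reserved. An additive dependence is known for stochastic gradient descent with sub-Gaussian noise, at the slower order $\epsilon^{-2}$ \cite{LNNEN}.

The usual way to save samples is to combine uniform convergence of empirical gradients \cite{MBM} with a finite-sum method \cite{SPIDER}. In dimension $D$ this takes $\widetilde\Ocal(D\epsilon^{-1})$ samples and, for small $\epsilon$, $\widetilde\Ocal(\sqrt D\epsilon^{-3/2})$ calls. It needs light tails and much stronger control of sample smoothness. Under the assumptions of \cite{DH2}, uniform convergence can fail (Example~\ref{ex}).

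Our tools also have precedents. The estimator is a multilevel one \cite{Giles}, in the nested form of \cite{ZXG}. Its terms are clipped in norm as in \cite{CG}. Robust estimation along a chain of nets appears in \cite{BM}. The output is chosen by successive halving \cite{KKS}; in the related bandit problem with a fixed budget, a polylogarithmic loss in the failure exponent is unavoidable \cite{GS}.

\subsection{Contribution}

We propose a decentralized projected clipped multilevel method (DPCM). It has a \emph{streaming} mode, which discards each sample after at most two SFO calls, and a \emph{replay} mode, which stores a fixed set of samples. Table~\ref{tab} compares it with earlier methods.

\begin{itemize}
\item In replay mode, $N$ samples per node give an expected squared gradient norm of $\Ocal(1/(nN))$, in place of the $\Ocal(N^{-2/3})$ in \eqref{eq:DH}. There is no logarithmic factor, and we prove a matching lower bound. The number of SFO calls remains $\Ocal(n^{-1}\epsilon^{-3/2})$ and does not depend on the dimension.

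\item In both modes, confidence $1-\delta$ adds only $\Ocal(n^{-1}\epsilon^{-1}\ell\log^3\ell)$ calls to a deterministic budget, where $\ell=\log(8/\delta)$. A term of order $n^{-1}\epsilon^{-1}\ell$ is necessary. To our knowledge, this result and the preceding one are new under these noise assumptions even for $n=1$.

\item The set $\Mcal$ only has to be compact. No radius of proximal smoothness enters the step size or the bounds.
\end{itemize}

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|l|l|l|l|}
\hline
Algorithm & Constraint & Guarantee & SFO calls & Samples\\\hline
\cite{CGHS} & Stiefel manifold & expectation & $\epsilon^{-2}$ & as many\\\hline
\cite{DH2} & compact submanifold & expectation & $\epsilon^{-3/2}$ & as many\\\hline
\cite{XKK} & none & expectation & $\epsilon^{-3/2}/n$ & as many\\\hline
\cite{XJY} ($n=1$) & closed set & expectation & $\epsilon^{-3/2}$ & as many\\\hline
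\cite{LZZ} ($n=1$) & none & $1-\delta$ & $\epsilon^{-3/2}\,\mathrm{polylog}\frac1{\epsilon\delta}$ & as many\\\hline
DPCM, streaming & compact set & $1-\delta$ & $(\epsilon^{-3/2}+\epsilon^{-1}\ell\log^3\ell)/n$ & as many\\\hline
DPCM, replay & compact set & $1-\delta$ & $(\epsilon^{-3/2}+\epsilon^{-1}\ell\log^3\ell)/n$ & $(H+\ell)/(n\epsilon)$\\\hline
DPCM, replay & compact set & expectation & $\epsilon^{-3/2}/n$ & $(H+1)/(n\epsilon)$\\\hline
\end{tabular}
\caption{Orders of the costs per node for small $\epsilon$. The constant $H$, defined in \eqref{eq:H}, does not depend on $\epsilon$, $\delta$ or $n$.}\label{tab}
\end{table}

\subsection{Notation}

The space $\R^{d\times r}$ carries the Frobenius inner product and norm. We write $\Pcal_\Mcal(y)$ for the set of points of $\Mcal$ nearest to $y$, and $\proj(y)$ for a fixed measurable selection from it, the same at all nodes. The map $\clip_\theta$ is the projection onto the ball $\{y:\|y\|\le\theta\}$. For local variables $a_1,\dots,a_n$ we put $\hat a=\frac1n\sum_ia_i$. Also, $t_+=\max\{t,0\}$, and $C$ denotes an absolute constant that may change from line to line.

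\section{Preliminary}

We first define stationarity on a general compact set, and then the nets used in replay mode.

\subsection{Stationary point}

Let $g_i$ be the gradient field that the oracle of node $i$ estimates, and let $g=\frac1n\sum_ig_i$. On a submanifold we take the Riemannian gradient $g_i=\grad f_i$. On a general set we take $g_i=\nabla f_i$. The proximal normal cone and the residual at $x\in\Mcal$ are
\[
N_\Mcal(x)=\{u:\ x\in\Pcal_\Mcal(x+tu)\text{ for some }t>0\},\qquad
\Rcal(x)=\dist\bigl(-g(x),N_\Mcal(x)\bigr).
\]
Since $0\in N_\Mcal(x)$, we have $\Rcal(x)\le\|g(x)\|$. On a submanifold, proximal normals are orthogonal to the tangent space, so $\Rcal(x)=\|\grad f(x)\|$.

\begin{definition}\label{def}
A random point $x\in\Mcal$ held by all nodes is \emph{$\epsilon$-stationary} if $\E\,\Rcal(x)^2\le\epsilon$. It is \emph{$(\epsilon,\delta)$-stationary} if $\Prob(\Rcal(x)^2>\epsilon)\le\delta$.
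\end{definition}

On a submanifold, the first notion is that of \cite{DH2} with zero consensus error.

\subsection{Nets and entropy}

Fix $h_0>0$ and let $h_j=2^{-j}h_0$. Choose measurable maps $\pi_j:\Mcal\to\Mcal$ with finite ranges $\Ncal_j$ such that $\|\pi_j(x)-x\|\le h_j$, and set
\begin{equation}\label{eq:H}
H=\sup_{j\ge0}2^{-j}\log|\Ncal_j|.
\end{equation}
The nets never have to be listed. For example, round $x$ to the cubic lattice of mesh $h_j/\sqrt{dr}$ and then apply $\proj$. Each of these two operations moves the point by at most $h_j/2$. If $\Mcal$ lies in a ball of radius $R_0$, the lattice cells that occur lie in a ball of radius $R_0+h_j$. Comparing volumes gives $|\Ncal_j|\le(5+5R_0/h_j)^{dr}$. Since $1+2^jt\le(1+t)^{2^j}$ for $t\ge0$,
\[
H\le dr\log(5+5R_0/h_0).
\]
On an $m$-dimensional compact submanifold, minimal nets give in the same way $H\le m\log(1+c/h_0)$, with $c$ depending only on $\Mcal$.

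\section{Problem setup and the proposed DPCM}

This section lists the assumptions, describes the method, and states its guarantees.

\subsection{Problem setup}

\begin{assumption}\label{as:f}
The nodes share a point $x_0\in\Mcal$ with $f(x_0)-\inf_\Mcal f\le\Delta$. For all $i$ and all $x,y\in\Mcal$, we have $\|g_i(x)\|\le B$ and
\begin{equation}\label{eq:quad}
f(y)\le f(x)+\langle g(x),y-x\rangle+\frac L2\|y-x\|^2 .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:w}
The mixing matrix $W$ is symmetric, nonnegative and doubly stochastic. Its off-diagonal entries vanish outside the edges of the network, and its second largest singular value satisfies $\sigma_2<1$.
\end{assumption}

\begin{assumption}\label{as:o}
All samples are independent, and those of node $i$ have a common law. The measurable oracle $G_i$ satisfies, for $x,y\in\Mcal$,
\begin{gather*}
\E G_i(x,\xi)=g_i(x),\qquad \E\|G_i(x,\xi)-g_i(x)\|^2\le\nu_i^2,\\
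\E\|G_i(x,\xi)-G_i(y,\xi)\|^2\le L^2\|x-y\|^2 .
\end{gather*}
\end{assumption}

One SFO call is one evaluation of $G_i(x,\xi)$. We put $\nu^2=\frac1n\sum_i\nu_i^2$. After enlarging the constants if necessary, $L>0$ and $0<\nu\le B$. By Jensen's inequality, $g$ is $L$-Lipschitz on $\Mcal$.

The setting of \cite{DH2} is a special case. There $\Mcal$ is a compact, proximally smooth submanifold and $\nabla f_i$ is Lipschitz on its convex hull. This implies \eqref{eq:quad} for $g=\grad f$ and some $L$ (see \cite{DH1} and \cite[Lemma~3.2]{DH2}), while $B$ exists by compactness. We do not need their almost sure bound on the first stochastic gradient. On a general set, \eqref{eq:quad} holds for $g=\nabla f$ if $\nabla f$ is $L$-Lipschitz on the convex hull.

\subsection{The Algorithm}

The inputs are an accuracy $0<\eta\le\min\{\nu/n,\nu^2/B\}$ and a confidence parameter $\ell\ge2$. Define
\begin{gather*}
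h_j=2^{-j}\frac\nu L,\qquad \eta_j=\Bigl(\frac34\Bigr)^j\eta,\qquad v_j=25\cdot4^{-j}\nu^2,\qquad \theta_j=\frac{v_j}{\eta_j},\\
J=\Bigl\lceil\log_2\frac{2\nu}\eta\Bigr\rceil,\qquad \alpha=\frac\nu{2LB},\qquad M=\Bigl\lceil\frac{L\Delta}{\nu\eta}+\ell\Bigr\rceil,\qquad P=\lceil\log_2(32\ell)\rceil,\qquad Q=2^P .
\end{gather*}

\paragraph{Drawing samples.}
In streaming mode, each draw is a new sample, and we take $\pi_j$ to be the identity and $\Ncal_j=\Mcal$. In replay mode, each node first stores $N$ samples. Each draw is then an independent uniform choice among them, and $\pi_j,\Ncal_j$ are as in Section~2.2.

\paragraph{Queries.}
A query of level $0$ is a point $z\in\Ncal_0$. Its \emph{target} is $g(z)$, and we set $Z_i(\xi)=G_i(z,\xi)$. A query of level $j\in\{1,\dots,J\}$ is a pair $(z,z')\in\Ncal_j\times\Ncal_{j-1}$ with $\|z-z'\|\le5h_j$. Its target is $g(z)-g(z')$, and we set $Z_i(\xi)=G_i(z,\xi)-G_i(z',\xi)$. When a level-$0$ query is written as a pair, the second entry is ignored.

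To answer a level-$j$ query with \emph{multiplicity} $q\ge1$, node $i$ makes $b$ draws and computes
\begin{equation}\label{eq:answer}
a_i=\frac1b\sum_{l=1}^bY_i(\xi_l),\qquad Y_i(\xi)=\clip_{\theta_j}Z_i(\xi),\qquad b=\Bigl\lceil\frac{qv_j}{n\eta_j^2}\Bigr\rceil .
\end{equation}

\paragraph{Agreement.}
The projection onto a general set is discontinuous, so we make all nodes project the same point. The routine $\Agree(p_1,\dots,p_n)$ first performs
\[
S=\bigl\lceil(1-\sigma_2)^{-1}\log(40nP\nu^2/\eta^2)\bigr\rceil
\]
rounds of $p_i\leftarrow\sum_{i'}W_{ii'}p_{i'}$. In each of $S$ further rounds, every node keeps the lexicographically smallest of its own matrix and those of its neighbors.

\medskip
Algorithm~\ref{alg} has two phases. In the descent phase, a clock $t_k$ records the distance traveled, with a minimum charge for each step. Level $j$ is refreshed whenever the clock passes a multiple of $h_j$. The selection phase picks one iterate by successive halving.

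\begin{algorithm}[ht]
\caption{DPCM for solving \eqref{prob}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $\eta$, $\ell$, and shared independent uniform numbers $U_1,\dots,U_Q$ in $[0,Mh_0)$.
\STATE Set $k=0$ and $t_0=0$.
\WHILE{$t_k<Mh_0$}
\FOR{$j=0,\dots,J$}
\IF{$k=0$ or $\lfloor t_k/h_j\rfloor>\lfloor t_{k-1}/h_j\rfloor$}
\STATE Set $z_j=\pi_j(x_k)$. Node $i$ answers $(z_j,z_{j-1})$ with multiplicity $1$ and stores the answer as $a_{i,j}$.
\ENDIF
\ENDFOR
\STATE $d_k=\clip_B\Agree\bigl(\sum_ja_{1,j},\dots,\sum_ja_{n,j}\bigr)$.
\STATE $x_{k+1}=\proj(x_k-\alpha d_k)$ and $u_{k+1}=(x_k-x_{k+1})/\alpha-d_k$.
\STATE $w_k=\max\{\|x_{k+1}-x_k\|,\alpha\eta\}$ and $t_{k+1}=t_k+w_k$.
\STATE For each $U_l\in[t_k,t_{k+1})$, add a copy of $(x_{k+1},u_{k+1})$ to the candidates. Increase $k$ by $1$.
\ENDWHILE
\FOR{$p=0,\dots,P-1$}
\STATE \emph{Test} each candidate $(x,u)$ with new draws: for $j=0,\dots,J$, let $a_{i,j}$ be the answer to $(\pi_j(x),\pi_{j-1}(x))$ with multiplicity $q_p=640P^22^p$. The score is $\|u+\Agree(\sum_ja_{1,j},\dots,\sum_ja_{n,j})\|$.
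\STATE Keep the half of the candidates with the smallest scores, breaking ties by list order.
\ENDFOR
\RETURN the remaining candidate $(x,u)$.
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

\begin{theorem}[Optimality error]\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:o} hold, let $0<\delta<1$, and let $0<\sqrt\epsilon\le\min\{\nu/n,\nu^2/B\}$. Run Algorithm~\ref{alg} with $\eta=\sqrt\epsilon/12000$ and $\ell=\log(8/\delta)$, either in streaming mode or in replay mode with
\begin{equation}\label{eq:N}
N=\Bigl\lceil\frac{25(2H+1+\ell)\nu^2}{n\eta^2}\Bigr\rceil\le C\,\frac{(H+\ell)\nu^2}{n\epsilon}.
\end{equation}
All nodes return the same pair $(x,u)$. It satisfies $x\in\Pcal_\Mcal(x+\alpha u)$ and, with probability at least $1-\delta$,
\[
\Rcal(x)^2\le\|g(x)+u\|^2\le\epsilon .
\]
On every run, the number of SFO calls per node is at most
\begin{equation}\label{eq:sfo}
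C\Bigl(\frac{L\Delta\nu}{n\epsilon^{3/2}}+\frac{\nu^2\,\ell\log^3\ell}{n\epsilon}\Bigr),
\end{equation}
and the number of communication rounds is at most
\begin{equation}\label{eq:rounds}
C\,\frac{\log(n\ell\nu/\sqrt\epsilon)}{1-\sigma_2}\Bigl(\frac{BL\Delta}{\nu\epsilon}+\frac{B\ell}{\sqrt\epsilon}\Bigr).
\end{equation}
The descent phase alone gives $\min_k\Rcal(x_k)^2\le\epsilon$ with probability at least $1-\delta$, and obeys \eqref{eq:sfo} without the factor $\log^3\ell$.
\end{theorem}

Since $\alpha$ does not depend on $\epsilon$, the output is an approximate fixed point of a projected gradient step with a fixed step size. This is informative even when $\Mcal$ is finite. For the criterion of \cite{DH2} we obtain the following bound.

\begin{corollary}\label{cor}
Under the same assumptions and for the same range of $\epsilon$, take $\eta=\sqrt\epsilon/24000$ and $\ell=\log(8B^2/\epsilon)$. In replay mode, store
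\[
N=\Bigl\lceil\frac{25(2H+4)\nu^2}{n\eta^2}\Bigr\rceil\le C\,\frac{(H+1)\nu^2}{n\epsilon}
\]
samples per node. In either mode the output is $\epsilon$-stationary, and \eqref{eq:sfo} and \eqref{eq:rounds} hold. In particular, the method uses $\Ocal(n^{-1}\epsilon^{-3/2})$ SFO calls per node and $\Ocal(\epsilon^{-1}\log\epsilon^{-1})$ rounds as $\epsilon\to0$.
\end{corollary}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Mcal$ be a compact $C^2$ submanifold of dimension $m\ge1$, let $\beta=m/(dr)$, and let $0<\epsilon\le\beta\nu^2/4$. There is a constant $c_\Mcal$, depending only on $\Mcal$, with the following property. Consider the instances satisfying Assumptions~\ref{as:f}--\ref{as:o} with $L=c_\Mcal\nu$, $B=\nu$ and $\Delta=\nu\operatorname{diam}\Mcal$, and any algorithm that uses at most $N$ samples per node. If it returns an $\epsilon$-stationary point, respectively an $(\epsilon,\delta)$-stationary point, on all these instances, then
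\[
N\ge\frac{\beta\nu^2}{4n\epsilon},\qquad\text{respectively}\qquad N\ge\frac{\beta\nu^2}{4n\epsilon}\log\frac\beta{2\delta}.
\]
\end{theorem}

Thus both sample bounds have the optimal order in $\epsilon$ and $n$, and \eqref{eq:N} also has the optimal order as $\delta\to0$. Moreover, fix the problem and take $\ell$ of order $\epsilon^{-1/2}/\log^3(1/\epsilon)$. Then \eqref{eq:sfo} is still $\Ocal(\epsilon^{-3/2})$, while the failure probability is $\exp(-\widetilde\Omega(\epsilon^{-1/2}))$. By Theorem~\ref{thm:lower}, every method with such a budget has worst-case failure probability at least $\exp(-\Ocal(\epsilon^{-1/2}))$.

The next example shows that the sample bound cannot be derived from uniform convergence of empirical gradients.

\begin{example}\label{ex}
Let $\Mcal$ be the unit sphere of $\R^4$, with $n=1$ and $f=0$. Fix a smooth function $\phi$ supported in the unit ball with $\phi(0)=1$. Let $\xi=(s,c,A)$ have independent entries: a uniform sign $s$, a uniform point $c\in\Mcal$, and a number $A$ with $\Prob(A>t)=t^{-1/2}$ for $t\ge1$. Let $G(\cdot,\xi)$ be the Riemannian gradient of $x\mapsto sA^{-1}\phi(A^2(x-c))$.

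Given $A$, this field has size $\Ocal(A)$ and Lipschitz constant $\Ocal(A^3)$. It is nonzero at a given point with probability $\Ocal(A^{-6})$. Hence Assumption~\ref{as:o} holds. On the other hand, $\sup_x\|G(x,\xi)\|\ge A/2$ by the mean value theorem. Among $N$ samples, consider the one with the largest $A$. For at least one of its two signs,
\[
\sup_x\Bigl\|\frac1N\sum_{l=1}^NG(x,\xi_l)\Bigr\|\ge\frac{\max_lA_l}{2N}.
\]
This inequality therefore holds with probability at least $1/2$, and its right side tends to infinity in probability.
\end{example}

\section{Outline of convergence analysis}\label{sec:analysis}

We bound the consensus error and the estimation error, and then prove the main results. The lemmas of this section are proved in Appendix~\ref{app:proofs}.

\subsection{Consensus error}\label{sec:cons}

\begin{lemma}\label{lem:agree}
In every use of $\Agree$ in Algorithm~\ref{alg}, all nodes obtain the same matrix, and it lies within $\eta/P$ of the mean of the inputs.
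\end{lemma}

By induction, the iterates, clocks, queries and candidates are the same at all nodes.

\subsection{Estimation error}\label{sec:est}

The queries depend on the stored samples. We control this dependence through a single random variable. For a query $z$ of level $0$, put $\mu_i=g_i(z)$. For a query of a higher level, put $\mu_i=0$. Let $\E'$ denote expectation over one draw: under the true law in streaming mode, and under the empirical law of the node in replay mode. Define $\kappa$ as the smallest number in $[1,\infty)$ such that, for every $j\le J$ and every query of level $j$,
\begin{equation}\label{eq:kappa}
\Bigl\|\frac1n\sum_i\E'Y_i-\text{target}\Bigr\|\le3\kappa\eta_j,\qquad
\frac1n\sum_i\E'\|Y_i-\mu_i\|^2\le4\kappa v_j .
\end{equation}

\begin{lemma}\label{lem:kappa}
In streaming mode, $\kappa=1$. In replay mode, if $\lambda>0$ and $N\ge25(2H+1+\lambda)\nu^2/(n\eta^2)$, then $\Prob(\kappa>y)\le5e^{-\lambda y}$ for every $y\ge1$.
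\end{lemma}

From now on, $\Prob'$ denotes probability conditional on the stored samples, so that $\kappa$ is a constant under $\Prob'$. In streaming mode, $\Prob'=\Prob$.

\begin{lemma}\label{lem:call}
Consider a level-$j$ query answered with multiplicity $q$. Condition on the stored samples and on all earlier draws. Then the mean of $\hat a$ is $\frac1n\sum_i\E'Y_i$, which does not depend on $q$. The deviation of $\hat a$ from this mean is a sum of independent centered matrices $X_l$ with
\[
\|X_l\|\le2\eta_j/q,\qquad \sum_l\E\|X_l\|^2\le4\kappa\eta_j^2/q .
\]
\end{lemma}

The descent phase uses $q=1$, so individual answers may be poor. We only need them to be accurate on average along the path, and this is why $\ell$ enters additively. Let $T$ be the number of descent steps, and put $e_k=d_k-g(x_k)$.

\begin{lemma}\label{lem:path}
On every run, $w_k\le h_0$ for all $k<T$, and level $j$ is refreshed at most $2^jM$ times. With $\Prob'$-probability at least $1-e^{-\ell}$,
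\begin{equation}\label{eq:path}
\sum_{k<T}w_k\|e_k\|\le98\,\kappa\eta\,t_T .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:select}
Condition on the stored samples and on the descent phase. Suppose that at least three quarters of the $Q$ candidates satisfy $\|g(x)+u\|\le\rho$. Then, with probability at least $1-e^{-\ell}$, the output satisfies $\|g(x)+u\|\le\rho+30\kappa\eta$.
\end{lemma}

\subsection{Optimality error}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: descent.}
Put $s_k=\|x_{k+1}-x_k\|$. The point $x_{k+1}$ is at least as close to $x_k-\alpha d_k$ as $x_k$ is. Expanding the squares gives
\begin{equation}\label{eq:proj}
\langle d_k,x_{k+1}-x_k\rangle\le-\frac{s_k^2}{2\alpha}.
\end{equation}
By \eqref{eq:quad} and $L\le1/(2\alpha)$, we get $f(x_{k+1})\le f(x_k)-s_k^2/(4\alpha)+w_k\|e_k\|$. Summing over $k$,
\begin{equation}\label{eq:sum}
\frac1\alpha\sum_{k<T}s_k^2\le4\Delta+4\sum_{k<T}w_k\|e_k\|.
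\end{equation}
Since $x_{k+1}+\alpha u_{k+1}=x_k-\alpha d_k$, we have $x_{k+1}\in\Pcal_\Mcal(x_{k+1}+\alpha u_{k+1})$. Therefore
\[
\Rcal(x_{k+1})\le\rho_k:=\|g(x_{k+1})+u_{k+1}\|\le\|e_k\|+\Bigl(L+\frac1\alpha\Bigr)s_k\le\|e_k\|+\frac{3s_k}{2\alpha}.
\]
The definitions of $w_k$ and $M$ give $w_ks_k\le s_k^2+\alpha\eta w_k$ and $\Delta\le\eta Mh_0\le\eta t_T$. On the event \eqref{eq:path}, inequality \eqref{eq:sum} now yields
\begin{equation}\label{eq:avg}
\sum_{k<T}w_k\rho_k\le6\Delta+7\sum_{k<T}w_k\|e_k\|+\frac32\eta t_T\le700\,\kappa\eta\,t_T .
\end{equation}

\emph{Step 2: selection.}
The numbers $U_l$ are independent of the trajectory, and $t_T\le(M+1)h_0\le2Mh_0$. Given a trajectory satisfying \eqref{eq:avg}, the candidates are therefore independent, and each has expected value of $\|g(x)+u\|$ at most $1400\kappa\eta$. By Markov's inequality, each exceeds $11200\kappa\eta$ with probability at most $1/8$. By Hoeffding's inequality, more than a quarter of them do so with probability at most $e^{-Q/32}\le e^{-\ell}$. Together with Lemmas~\ref{lem:path} and~\ref{lem:select}, this shows that the output satisfies
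\begin{equation}\label{eq:cond}
\Prob'\bigl(\|g(x)+u\|>12000\,\kappa\eta\bigr)\le3e^{-\ell}.
\end{equation}
This bound holds for all admissible $\eta$ and $\ell$, and for any $N$. Under \eqref{eq:N}, Lemma~\ref{lem:kappa} with $\lambda=\ell$ gives $\Prob(\kappa>1)\le5e^{-\ell}$. The total failure probability is at most $8e^{-\ell}=\delta$. The claim about $\min_k\Rcal(x_k)$ follows in the same way from \eqref{eq:avg}.

\emph{Step 3: cost.}
Put $\Gamma=\nu^2/(n\eta^2)$. Then $v_j/(n\eta_j^2)=25(4/9)^j\Gamma$. Since $\eta\le\nu/n$, we also have $J+1\le2^J\le4\nu/\eta\le4\Gamma$. By Lemma~\ref{lem:path}, the number of draws per node in the descent phase is at most
\[
\sum_{j=0}^J2^jM\bigl(1+25(4/9)^j\Gamma\bigr)\le233M\Gamma .
\]
In the selection phase it is at most
\[
\sum_{p=0}^{P-1}2^{-p}Q\,(J+1+45q_p\Gamma)\le CQP^3\Gamma .
\]
A draw costs at most two SFO calls. The bounds $M\le L\Delta/(\nu\eta)+2\ell$, $Q\le64\ell$ and $P\le C\log\ell$ give \eqref{eq:sfo}, as well as the sharper count for the descent phase.

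Finally, $w_k\ge\alpha\eta$ implies $T\le1+2MB/\eta$. There are at most $T+2Q$ uses of $\Agree$, each of $2S$ rounds. This gives \eqref{eq:rounds}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Lemma~\ref{lem:kappa} with $\lambda=3$ gives $\E\kappa^2\le1+\int_1^\infty10ye^{-3y}\,dy\le2$. We always have $\Rcal(x)\le B$, so \eqref{eq:cond} implies
\[
\E\,\Rcal(x)^2\le(12000\eta)^2\,\E\kappa^2+3e^{-\ell}B^2\le\frac\epsilon2+\frac{3\epsilon}8\le\epsilon .
\]
The costs follow from Step 3 above.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the classical rare-event construction from mean estimation. Let $\Pi_x$ be the orthogonal projector onto the tangent space at $x$. As $\Mcal$ is compact and $C^2$, there is $c_\Mcal$ such that
\[
\|\Pi_x-\Pi_y\|_{\rm op}\le c_\Mcal\|x-y\|,\qquad\|(I-\Pi_x)(y-x)\|\le\tfrac12c_\Mcal\|x-y\|^2\qquad(x,y\in\Mcal).
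\]
Let $E_1,\dots,E_{dr}$ be an orthonormal basis. Put $\gamma=\sqrt{2\epsilon/\beta}$ and $p=\gamma^2/\nu^2\le1/2$. In instance $a\in\{1,\dots,dr\}$, every node has $f_i(x)=\gamma\langle E_a,x\rangle$ and $G_i(x,\xi)=\Pi_x\xi$. Here $\xi=\gamma E_a/p$ with probability $p$, and $\xi=0$ otherwise. Since $\E\|\xi\|^2=\nu^2$ and $\gamma\le\nu$, the assumptions hold with the stated constants.

Choose $a$ uniformly. With probability $(1-p)^{nN}$ all samples vanish, and on this event the output is independent of $a$. For every $x$, the numbers $\|\Pi_xE_a\|^2$ lie in $[0,1]$ and have mean $\beta$. Hence
\[
\E\|\grad f(x)\|^2\ge(1-p)^{nN}\gamma^2\beta\ge2\epsilon(1-pnN).
\]
An $\epsilon$-stationary output thus requires $nN\ge1/(2p)=\beta\nu^2/(4\epsilon)$.

Next, for every $x$, at least a fraction $\beta/2$ of the indices satisfy $\|\Pi_xE_a\|^2>\beta/2$, that is, $\|\grad f(x)\|^2>\epsilon$. An $(\epsilon,\delta)$-stationary output thus requires $\delta\ge\frac\beta2(1-p)^{nN}\ge\frac\beta2e^{-2pnN}$, which is the second bound.
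\end{proof}

\section{Conclusions and Limitations}

Under bounded variance and mean-square smoothness, the $\Ocal(\epsilon^{-3/2})$ oracle budget of \cite{DH2} can be met with the optimal number of samples. The same budget can also deliver a nearly optimal failure exponent without storing data. Both upper bounds hold on every compact set.

We do not lower the exponent $3/2$ for SFO calls in expectation, and we do not claim that it is optimal on a fixed manifold. The sample bound requires storage, so it lies outside the strictly online setting, and we have not shown that its factor $H$ is necessary. The confidence term in \eqref{eq:sfo} exceeds the lower bound by a factor of order $\log^3\ell$. Unlike DPRSRM, the method uses batches and several communication rounds per step, although it uses fewer rounds in total for small $\epsilon$. The constants are not optimized, and we report no experiments.

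\appendix
\section{Technical Lemmas}

The first lemma is a form of the inequality of Pinelis \cite{Pinelis}.

\begin{lemma}\label{lem:mgf}
Let $X_1,\dots,X_s$ be independent centered random matrices with $\|X_l\|\le a$ and $\sum_l\E\|X_l\|^2\le V$. Then $\E\exp(\|\sum_lX_l\|/a)\le2\exp(V/a^2)$.
\end{lemma}

\begin{proof}
By scaling, take $a=1$. The function $\psi(x)=\cosh\|x\|$ is smooth. The eigenvalues of its Hessian are $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, and both are at most $\psi(x)$. Also, $\psi(x+tX_l)\le e^t\psi(x)$ for $t\in[0,1]$. Taylor's formula and $\E X_l=0$ give
\[
\E\psi(x+X_l)\le\psi(x)\Bigl(1+\E\|X_l\|^2\int_0^1(1-t)e^t\,dt\Bigr)\le\psi(x)\exp(\E\|X_l\|^2).
\]
Iterate this bound and use $e^t\le2\cosh t$.
\end{proof}

\begin{lemma}\label{lem:clip}
If $\|\mu\|\le\theta/2$ and $Y=\clip_\theta Z$, then
\[
\|Y-\mu\|\le\min\{\|Z-\mu\|,3\theta/2\},\qquad\|Y-Z\|\le\frac{\|Z-\mu\|^2}{2\theta}.
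\]
\end{lemma}

\begin{proof}
The map $\clip_\theta$ is nonexpansive and fixes $\mu$, and $\|Y\|\le\theta$. This gives the first bound. For the second, note that $\|Y-Z\|=(\|Z\|-\theta)_+\le(\|Z-\mu\|-\theta/2)_+$, and use $(s-t)_+\le s^2/(4t)$ for $t>0$.
\end{proof}

\section{Proof of Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Proof of Section~\ref{sec:cons}}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
Every input has norm at most $\sum_j\theta_j\le40\nu^2/\eta$. Moreover,
\[
\bigl\|W^S-\tfrac1n\mathbf 1\mathbf 1^\top\bigr\|_{\rm op}=\sigma_2^S\le\frac{\eta^2}{40nP\nu^2}<\frac1n .
\]
After the first $S$ rounds, each node is therefore within $\sigma_2^S\sqrt n\cdot40\nu^2/\eta\le\eta/P$ of the mean. The display also shows that all entries of $W^S$ are positive, so the network has diameter at most $S$. The next $S$ rounds thus deliver the lexicographically smallest of the $n$ matrices to every node.
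\end{proof}

\subsection{Proof of Section~\ref{sec:est}}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Fix a query of level $j$. Under the true laws,
\[
\|\mu_i\|\le\theta_j/2,\qquad\frac1n\sum_i\E\|Z_i-\mu_i\|^2\le v_j .
\]
For $j=0$ this follows from the variance bound and $\theta_0=25\nu^2/\eta\ge2B$. For $j\ge1$ it follows from $\mu_i=0$ and $L^2(5h_j)^2=v_j$. Lemma~\ref{lem:clip} then gives
\begin{equation}\label{eq:true}
\Bigl\|\frac1n\sum_i\E Y_i-\text{target}\Bigr\|\le\frac{v_j}{2\theta_j}=\frac{\eta_j}2,\qquad\frac1n\sum_i\E\|Y_i-\mu_i\|^2\le v_j .
\end{equation}
This proves the claim for streaming mode.

In replay mode, let $\xi_{i,l}$, $l\le N$, be the stored samples, and let $y\ge1$. Put
\[
\omega_j=\frac{nN\eta_j^2}{v_j}\ge\Bigl(\frac94\Bigr)^j(2H+1+\lambda)\ge2^{j+1}H+j+\lambda .
\]
Apply Lemma~\ref{lem:mgf} to the matrices $(Y_i(\xi_{i,l})-\E Y_i)/(nN)$, with $a=2\theta_j/(nN)=2\eta_j/\omega_j$ and $V=v_j/(nN)=\eta_j^2/\omega_j$. The norm of their sum exceeds $(3y-\frac12)\eta_j$ with probability at most
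\[
2\exp\Bigl(\frac{\omega_j}4-\frac{(3y-\frac12)\omega_j}2\Bigr)\le2e^{-y\omega_j}.
\]
Outside this event, \eqref{eq:true} shows that the first inequality in \eqref{eq:kappa} holds with $y$ in place of $\kappa$.

For the second inequality, let $D_{i,l}=\|Y_i(\xi_{i,l})-\mu_i\|^2/(3\theta_j/2)^2$. These variables are independent and lie in $[0,1]$. By \eqref{eq:true}, their means sum to at most $\bar\omega=4\omega_j/9$. The second inequality fails for $y$ exactly when $\sum D_{i,l}>4y\bar\omega$. Since $\E e^{D_{i,l}}\le\exp((e-1)\E D_{i,l})$, this has probability at most
\[
\exp\bigl((e-1-4y)\bar\omega\bigr)\le\exp\bigl(-(5-e)y\bar\omega\bigr)\le e^{-y\omega_j}.
\]
By \eqref{eq:H}, there are at most $\exp(2^{j+1}H)$ queries of level $j$. A union bound gives
\[
\Prob(\kappa>y)\le\sum_{j\ge0}3\exp(2^{j+1}H-y\omega_j)\le3e^{-\lambda y}\sum_{j\ge0}e^{-j}\le5e^{-\lambda y}.\qedhere
\]
\end{proof}

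\begin{proof}[Proof of Lemma~\ref{lem:call}]
Under the conditioning, the query is fixed and the $nb$ draws in \eqref{eq:answer} are independent. The centered terms $(Y_i(\xi_l)-\E'Y_i)/(nb)$ have norm at most $2\theta_j/(nb)$. By \eqref{eq:kappa}, their total variance is at most $4\kappa v_j/(nb)$. Both claims follow from $nb\ge qv_j/\eta_j^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
\emph{Step 1: the refresh schedule.}
Inequality \eqref{eq:proj} gives $\|x_{k+1}-x_k\|\le2\alpha\|d_k\|\le2\alpha B=h_0$. Also $\alpha\eta\le h_0$, so $w_k\le h_0$. For $k<T$, the nondecreasing integer $\lfloor t_k/h_j\rfloor$ lies in $[0,2^jM)$. Hence level $j$ is refreshed at most $2^jM$ times.

Suppose that the level-$j$ answer used at step $k$ was computed at step $k'\le k$. Then $\|x_k-x_{k'}\|\le t_k-t_{k'}<h_j$. This has two consequences. First, $\|z_j-x_k\|\le2h_j$. Second, the steps that use any one answer have total weight at most $h_j+h_0\le2h_0$.

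When a level $j\ge1$ is refreshed, $\|z_j-z_{j-1}\|\le h_j+2h_{j-1}=5h_j$, so the pair is a valid query. A multiple of $h_{j-1}$ is also a multiple of $h_j$, so level $j$ is refreshed whenever level $j-1$ is. The targets of the current answers therefore telescope to $g(z_J)$.

Let $r_{j,k}$ be the distance from the network mean of the level-$j$ answer used at step $k$ to its target. The map $\clip_B$ is nonexpansive and fixes $g(x_k)$. Using Lemma~\ref{lem:agree} and $\|g(z_J)-g(x_k)\|\le2Lh_J\le\eta$, we obtain
\begin{equation}\label{eq:ek}
\|e_k\|\le2\eta+\sum_{j=0}^Jr_{j,k}.
\end{equation}

\emph{Step 2: the total excess error.}
Consider one refresh, of level $j$, and let $\varrho$ be the error of its answer. By Lemma~\ref{lem:call}, Lemma~\ref{lem:mgf} with $a=2\eta_j$, and \eqref{eq:kappa}, the conditional expectation of $\exp(\varrho/(2\eta_j))$ given the past is at most $2e^\kappa e^{3\kappa/2}\le e^{4\kappa}$. Define the excess of this refresh by
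\[
\zeta=\Bigl(\frac\varrho{2\eta_j}-4\kappa-1-2j\Bigr)_+ .
\]
Since $e^{t_+}\le1+e^t$, the conditional expectation of $e^\zeta$ is at most $1+e^{-1-2j}\le\exp(e^{-1-2j})$.

List the refreshes in the order in which they occur. The level and the query of each one are determined by the past. Hence the running product of the factors $\exp(\zeta-e^{-1-2j})$ is a nonnegative supermartingale under $\Prob'$. By Step 1 it has a bounded number of steps, and the terms $e^{-1-2j}$ sum to at most $M\sum_j2^je^{-1-2j}\le M$. By Markov's inequality, with $\Prob'$-probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:excess}
\sum_{\text{refreshes}}\zeta\le M+\ell\le2M .
\end{equation}

\emph{Step 3: summation.}
Each refresh satisfies $\varrho\le2\kappa\eta_j(5+2j)+2\eta\zeta$, and $\sum_{j\ge0}2(5+2j)(3/4)^j=88$. Multiply \eqref{eq:ek} by $w_k$ and sum over $k$. Each answer carries total weight at most $2h_0$, so on the event \eqref{eq:excess},
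\[
\sum_{k<T}w_k\|e_k\|\le90\kappa\eta\,t_T+4\eta h_0\sum_{\text{refreshes}}\zeta\le90\kappa\eta\,t_T+8\eta Mh_0\le98\kappa\eta\,t_T .
\]
This step is pathwise, so the weights are allowed to depend on the errors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
The queries in a test are valid because $\|\pi_j(x)-\pi_{j-1}(x)\|\le3h_j$. Let $\tilde g(x)$ be the conditional mean of $\frac1n\sum_i\sum_ja_{i,j}$ in a test of $(x,u)$. By Lemma~\ref{lem:call}, it is the same in every round. The targets telescope to $g(\pi_J(x))$, so \eqref{eq:kappa} gives
\begin{equation}\label{eq:tilde}
\|\tilde g(x)-g(x)\|\le3\kappa\sum_j\eta_j+Lh_J\le13\kappa\eta .
\end{equation}
Call $\|\tilde g(x)+u\|$ the \emph{value} of the candidate. Call a test \emph{accurate} if its score is within $2\kappa\eta/P$ of the value.

By Lemma~\ref{lem:call}, the deviation from $\tilde g(x)$ in round $p$ is a sum of independent centered matrices. They have norm at most $2\eta/q_p$ and total variance at most $4\kappa\sum_j\eta_j^2/q_p\le10\kappa\eta^2/q_p$. Apply Lemma~\ref{lem:mgf} with $a=20\eta P/q_p$. The deviation exceeds $\kappa\eta/P$ in norm with probability at most
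\[
2\exp\Bigl(\frac{\kappa q_p}{40P^2}-\frac{\kappa q_p}{20P^2}\Bigr)\le2e^{-16\cdot2^p}\le e^{-15\cdot2^p}.
\]
By Lemma~\ref{lem:agree}, the same number bounds the probability that the test is inaccurate.

Round $p$ has $Q_p=2^{-p}Q$ tests, which are independent given the earlier rounds. A union bound over subsets shows that more than $Q_p/8$ of them are inaccurate with probability at most $2^{Q_p}e^{-15Q/8}\le e^{-Q}$. With probability at least $1-Pe^{-Q}\ge1-e^{-\ell}$, this happens in no round. We work on that event.

Put $b_p=\rho+13\kappa\eta+4p\kappa\eta/P$. We claim that at least three quarters of the $Q_p$ candidates left after $p$ rounds have value at most $b_p$. For $p=0$ this follows from the hypothesis and \eqref{eq:tilde}. Suppose it holds for some $p<P$. Then at least $(\frac34-\frac18)Q_p\ge Q_p/2$ candidates have score at most $b_p+2\kappa\eta/P$, so every retained candidate has such a score. At most $Q_p/8=Q_{p+1}/4$ retained candidates were tested inaccurately, and the others have value at most $b_{p+1}$. This proves the claim.

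Since $Q_P=1$, the output has value at most $b_P=\rho+17\kappa\eta$. A second use of \eqref{eq:tilde} gives $\|g(x)+u\|\le\rho+30\kappa\eta$.
\end{proof}

\end{document}
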